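\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Tree}{\textsc{TreeCent}}
\newcommand{\Rand}{\textsc{RandCent}}
\newcommand{\Zoom}{\textsc{ZoomCent}}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\Req}{\mathcal R}
\newcommand{\Ball}{\mathcal B}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\epsilon}

\title{Every Fidelity for the Price of One:\\ Optimal Budget Allocation in Lipschitz Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperparameter optimization must choose between training many configurations briefly and training a few for long. Methods that hedge over this choice, such as Hyperband and Kometo, give up logarithmic factors of the budget. We show that the hedge costs only an absolute constant in the Unknown Value Probing model of Bateni et al., where learning curves are monotone, concave, and Lipschitz across configurations. This follows from a characterization of the achievable approximation guarantees on every finite metric space. Prescribe a tolerated loss against each configuration at each fidelity. Up to absolute constants in budget and loss, the budget needed equals the maximum weight of a packing of balls. A deterministic polynomial-time algorithm attains this value, and no randomized algorithm beats it. On grids of any dimension, one run is therefore minimax optimal, up to constants, for every optimal learning curve at once. The logarithm returns if one removes concavity, adaptivity, or knowledge of the smoothness constant. Two further algorithms reduce the constant in the loss to $1+\eta$, and attain zooming rates without knowing the speed of convergence and without logarithmic factors.
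\end{abstract}

\section{Introduction}

A budget of $B$ training steps buys $B/t$ runs of length $t$. Short runs cover the search space finely but stop before convergence, while long runs converge but cover it coarsely. The best $t$ depends on learning curves that have not been seen yet. Li et al.~\cite{hyperband} call this the ``$n$ versus $B/n$'' problem. The usual remedy is to try every scale of $t$ and to divide the budget among them.

Bateni, Esfandiari, HosseinGhorban, Mirrokni and Shahdaei~\cite{uvp} introduced a model with more structure, \emph{Unknown Value Probing} (UVP). Nearby configurations have similar curves, and every curve has diminishing returns. In their experiments, the best method is the one that uses both properties. Their theory does not explain this. With $T$ the full fidelity, non-adaptive $k$-center clustering has approximation factor $1-2\eps r^\star_{\lfloor B/T\rfloor}$, and none of their adaptive algorithms is shown to do better. Their hardness results concern purpose-built spaces. It has thus remained open what can be guaranteed on a given search space, and whether early stopping and geometry together achieve something that neither achieves alone.

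We answer both questions up to absolute constants. In particular, the two properties together remove the need to divide the budget among fidelities.

\subsection{Problem Formulation}

We use the model of~\cite{uvp}. The configurations form a finite metric space $(\X,d)$. An unknown function $A:\X\times[T]\to[0,1]$ gives the value $A(x,b)$ of configuration $x$ after $b$ units of training.

\paragraph{Assumptions.} An instance is \emph{admissible} if it satisfies the following three conditions. Unless stated otherwise, instances are admissible and the algorithm knows $\X,d,T$ and $\eps>0$.

\begin{assumption}[Monotonicity]\label{a:mono}
Each curve $A(x,\cdot)$ is non-decreasing.
\end{assumption}
\begin{assumption}[Smoothness]\label{a:smooth}
$A(x,b)\ge(1-\eps d(x,y))A(y,b)$ for all $x,y\in\X$ and $b\in[T]$.
\end{assumption}
\begin{assumption}[Diminishing Returns]\label{a:conc}
$A(x,b+1)-A(x,b)\le A(x,b)-A(x,b-1)$ for all $x\in\X$ and $2\le b<T$.
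\end{assumption}

\paragraph{Oracle Access Model.}
One unit of budget reveals the next unseen value on a curve of the algorithm's choice. To \emph{train $x$ to $b$} is to reveal whichever of $A(x,1),\dots,A(x,b)$ are still unseen. The outcome $M$ of a run is the largest value revealed, or $0$ if there is none. We put $A(x,b)=A(x,T)$ for $b>T$. This preserves the assumptions, and training beyond $T$ is free.

\paragraph{Notation.}
Let $\Ball(x,r)=\{y\in\X:d(x,y)\le r\}$, and let $r_k^\star$ be the least radius at which at most $k$ such balls cover $\X$. The \emph{optimal curve} is $G(t)=\max_xA(x,t)$, and $\OPT=G(T)$.

\paragraph{Requests.}
A \emph{request} is a triple $q=(x_q,t_q,r_q)$ with $x_q\in\X$, $t_q\in[T]$ and $0\le\eps r_q<1$. Its ball is $\Ball_q=\Ball(x_q,r_q)$. A run \emph{meets $q$ with stretch $c$} if
\[
M\ge(1-c\,\eps r_q)\,A(x_q,t_q).
\]
Training any point of $\Ball_q$ to $t_q$ meets $q$ with stretch $1$. An ordinary approximation factor $1-\eps r$ corresponds to the requests $(x,T,r)$ for all $x\in\X$. A general finite request set $\Req$ lets the tolerated loss depend on both the configuration and the fidelity. Its \emph{packing weight} is
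\[
W(\Req)=\max\Big\{\sum_{q\in\mathcal P}t_q:\ \mathcal P\subseteq\Req,\ \text{the balls }\Ball_q\ (q\in\mathcal P)\text{ are pairwise disjoint}\Big\}.
\]

\subsection{Our Results}

Our main theorem says that the packing weight is the budget that $\Req$ requires.

\begin{theorem}[See Theorems~\ref{thm:upper} and~\ref{thm:lower}]
On every finite metric space and for every request set $\Req$, the deterministic algorithm \Tree{} meets all requests with stretch $21$ using budget $24W(\Req)$. Any randomized algorithm that meets each request with stretch $1/4$ and probability $1/2$ needs budget $W(\Req)/4$.
\end{theorem}

The constants do not depend on the dimension, on $|\X|$, or on $T$. The packing weight does not add up the costs of overlapping requests, even if their fidelities are very different. This resolves the ``$n$ versus $B/n$'' problem in UVP.

\begin{theorem}[See Corollary~\ref{cor:fidelity} and Theorem~\ref{thm:curve}]
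On a grid of any dimension, and for $B\ge T$, \Tree{} with budget $24B$ attains
\begin{equation}\label{eq:every}
M\ \ge\ \max_{t\in[T]}\ \big(1-42\,\eps r^\star_{\lfloor B/t\rfloor}\big)\,G(t).
\end{equation}
For every positive concave optimal curve $G$, this is best possible up to absolute constants in budget and loss, even for algorithms that are told $G$.
\end{theorem}

Up to constants, the guarantee of~\cite{uvp} is the single term $t=T$. Suppose, for example, that $\X$ is a fine grid in $[0,1]^p$ and $G(t)\ge(1-t^{-\alpha})\OPT$. Their relative loss is $O((T/B)^{1/p})$, which does not vanish if only a few full runs are affordable. The loss in~\eqref{eq:every} is $O(B^{-\alpha/(1+\alpha p)})$ for every $T$, and $\alpha$ need not be known.

\begin{theorem}[See Theorem~\ref{thm:static} and Corollary~\ref{cor:needed}]
Already on a line, a guarantee of the form~\eqref{eq:every} can require budget $\Omega(B\log T)$ if diminishing returns fail, if the allocation is non-adaptive, or if $\eps$ is unknown.
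\end{theorem}

In the first two cases we again determine the optimal budget, up to constants, for every request set.

We also give two refinements. A constant stretch is costly in high dimension, so Theorem~\ref{thm:rand} competes with random search at every fidelity with stretch $1+\eta$, at overhead $O(\log(2/\eta))$. On a convex body in $\mathbb R^p$ it gives stretch $1$ at overhead $O(\log 2p)$. Theorem~\ref{thm:zoom} treats landscapes with few near-optimal configurations. It attains the zooming rate known for a given speed of convergence, without being given that speed.

\section{Related Work}

The closest work is~\cite{uvp}. We take from it the model, the combination of covering with pruning, and the use of a hidden cluster for lower bounds.

Logarithmic hedging goes back to Luby, Sinclair and Zuckerman~\cite{lsz}. Their universal restart schedule is within a logarithmic factor of the best fixed cutoff, and they show that this factor is necessary in general. Hyperband~\cite{hyperband} hedges over runs of Successive Halving~\cite{sha} and also loses logarithmic factors. These methods use no geometry.

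For smooth objectives, multi-fidelity tree search was developed by Sen, Kandasamy and Shakkottai~\cite{sen}. BLiE~\cite{blie} attains loss $O(B^{-1/(d_z+\beta)})$ for zooming dimension $d_z$, but takes the convergence exponent $\beta$ as input. De Montbrun and Gerchinovitz~\cite{certified} give nearly matching instance-dependent bounds when the accuracy of each evaluation is known. Kometo~\cite{kometo} adapts to unknown accuracy, with an effective budget of order $B/\log^2B$. It needs neither concavity nor the smoothness constant. Our bounds use both and lose no logarithm, and Corollary~\ref{cor:needed} shows that~\eqref{eq:every} needs both.

Concave curves without geometry are the subject of improving bandits. Linear extrapolation as an upper bound appears in Heidari, Kearns and Roth~\cite{hkr}. Blum and Ravichandran~\cite{br} showed that the competitive ratio for $k$ arms is about $\sqrt k$; see also~\cite{bgrs}. Li~\cite{li26} recently removed their logarithmic cost of an unknown reward scale. Like that work, we pay for steps with the value they gain. Its guarantees are ratios polynomial in $k$, whereas ours concern a loss that tends to zero.

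We also use three classical tools: filtering balls by increasing radius, as in the Vitali covering lemma and weighted $k$-center~\cite{plesnik}; Lipschitz upper envelopes~\cite{piyavskii,shubert}; and zooming~\cite{zooming}. Our proofs do not rely on any cited result.

\section{Methodology}\label{sec:method}

In this section we replace $d$ by $\eps d$, so that $\eps=1$.

\subsection{High-Level Strategy}

Consider a request with a large ball and a long fidelity, and suppose that its ball contains many small, short requests. Serving every scale separately costs a logarithmic factor. We avoid this in three steps.
\begin{enumerate}
\item \textbf{Scout.} Train a net of the region for a small fraction of the requested fidelities.
\item \textbf{Promote.} Continue the best scout for a small fraction of the long fidelity.
\item \textbf{Use either outcome.} If it barely improves, diminishing returns certify the long request. Otherwise it now beats every scout by a margin, and smoothness certifies all sufficiently small requests in the region.
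\end{enumerate}
A request can therefore be expensive only if almost all scales below it have been eliminated.

\subsection{\Tree{}}

Requests with $r_q\ge1/21$ are trivially met with stretch $21$, so we drop them. For the others, round $t_q$ up to a power of two $\bar t_q$, and round $r_q$ up to an integer power of four $\bar r_q$, with $\bar r_q=0$ if $r_q=0$. Then $\bar t_q\le2t_q$, $\bar r_q\le4r_q$ and $\bar r_q\le1/16$.

Algorithm~\ref{alg:tree} first arranges some of the requests in a forest. The \emph{territory} $\K_u$ of a node $u$ is the union of the unrounded balls $\Ball_v$ over $u$ and its descendants, taken when $u$ is inserted. The algorithm then visits the nodes from the top down. The \emph{height} of a node is the number of edges on a longest downward path from it in the current forest.

\begin{algorithm}[H]
\caption{\Tree{}}\label{alg:tree}
\begin{algorithmic}[1]
\For{each request $q$, by increasing $\bar r_q$, with ties by decreasing $\bar t_q$}
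  \State $F\gets$ the set of current roots $u$ with $\K_u\cap\Ball_q\ne\emptyset$
  \State \textbf{if} $\bar t_u<\bar t_q$ for all $u\in F$ \textbf{then} insert $q$ as a root with children $F$ \textbf{else} discard $q$
\EndFor
\State Call \Call{Visit}{$u$} on each node not yet deleted, parents before children
\Statex
\Procedure{Visit}{$u$}
  \While{$u$ has height $H\ge4$}
    \State $h\gets\lfloor H/2\rfloor$; \ $Z\gets$ the nodes exactly $h$ generations below $u$ that have height at least $h$
    \State Train $x_w$ to $s_w=2^{-h}\bar t_w$ for every $w\in Z$ \Comment{Scout}
    \State $(z,s)\gets$ a pair $(x_w,s_w)$, $w\in Z$, of largest value; \ $V\gets A(z,s)$
    \State Train $z$ to $s+\ell$, where $\ell=2^{-h}\bar t_u$ \Comment{Promote}
    \State \textbf{if} $A(z,s+\ell)\le(1+2^{-h}\bar r_u)V$ \textbf{then return}\label{line:stop}
    \State Delete all nodes at least $2h$ generations below $u$\label{line:delete}
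  \EndWhile
  \State Train $x_u$ to $\bar t_u$\label{line:full}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{\Rand{}}\label{sec:rand}

\Rand{} takes a probability measure $\mu$ on $\X$, an integer $B$, and $\eta\in(0,1]$. It assumes $A>0$ and works with $a=\ln A$, which is concave in the fidelity. Let $D(x,y)\in[0,\infty]$ be the infimum of $\sum_i-\ln(1-d(x_{i-1},x_i))$ over chains from $x$ to $y$ whose steps are shorter than $1$. Then $D$ satisfies the triangle inequality, and Assumption~\ref{a:smooth} gives $|a(x,b)-a(y,b)|\le D(x,y)$.

The \emph{levels} are the numbers $t\in\{1,4,16,\dots\}$ with $t\le4B$. Let $\rho(x,t)$ be the least $\rho\in[0,\infty]$ with $\mu\{y:D(x,y)\le\rho\}\ge t/(4B)$. At each level $t$ we create $\lfloor8B/t\rfloor$ \emph{jobs}. A job $J$ has a level $t_J$, a configuration $c_J$ drawn independently from $\mu$, and a radius $\rho_J=\rho(c_J,t_J)$. Jobs with $\rho_J=\infty$ are dropped.

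Each job has a counter $s$, initially $0$. \emph{Advancing} the job increments $s$ and trains $c_J$ to $s$, which costs at most one unit. The job is \emph{started} if $s\ge1$ and \emph{finished} if $s=t_J$. For a started job define
\[
U_J(b)=\begin{cases}
+\infty&\text{if }1=s<t_J,\\
a(c_J,s)+(b-s)\big(a(c_J,s)-a(c_J,s-1)\big)&\text{if }2\le s<t_J,\\
a(c_J,t_J)&\text{if }s=t_J.
\end{cases}
\]
With $\theta=\eta/2$ and $\min\emptyset=+\infty$, the \emph{priority} of an unfinished job $J$ is
\[
\begin{cases}
U_J(2t_J)-\theta\rho_J&\text{if $J$ is started},\\
\min\{U_I(t_J)+D(c_I,c_J):\ I\text{ started},\ t_I=t_J\}&\text{otherwise}.
\end{cases}
\]
\Rand{} repeatedly advances an unfinished job of highest priority, breaking ties in favor of started jobs. It halts when all jobs are finished or when its budget $8E$ is exhausted, where
\begin{equation}\label{eq:E}
E=B\,\big(30+32\ln(1+40/\eta)\big).
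\end{equation}

\subsection{\Zoom{}}

\Zoom{} takes an integer $B$ and has budget $10B$. Put $\X_1=\X$ and $\delta_i=2^{-i}$. While budget remains, stage $i=1,\dots,B$ does the following.
\begin{enumerate}
\item Choose a maximal set $\C_i\subseteq\X_i$ with pairwise distances above $\delta_i$. Put $n_i=\max_{j\le i}|\C_j|$ and $t_i=\lfloor B/n_i\rfloor$. Halt if $t_i=0$.
\item Train each $c\in\C_i$ to the first $b$ such that either $b=t_i$, or $b\ge2$ and $A(c,b)-A(c,b-1)\le\delta_iA(c,b)/t_i$. Put $V_c=A(c,b)$.
\item Keep the centers with $V_c\ge(1-3\delta_i)\max_{c'\in\C_i}V_{c'}$. Let $\X_{i+1}$ consist of the points of $\X_i$ within distance $\delta_i$ of a kept center.
\end{enumerate}

\section{Theoretical Results}

Each result is followed by its main idea. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Analysis of \Tree{}}

\begin{theorem}\label{thm:upper}
For every request set $\Req$ and every admissible instance, \Tree{} spends at most $24W(\Req)$ and meets every request with stretch $21$. Its running time is polynomial in the input size and the number of oracle calls.
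\end{theorem}

\paragraph{Proof idea.}
A visit that stops early certifies its own node, and a deletion certifies the deleted nodes. If a node has height $H$ in the final forest, its visit cost an $O(2^{-H/2})$ fraction of the weight of the heaviest antichain in its subtree. Nodes of equal final height have disjoint territories. The total cost is therefore a geometric series in $H$.

\begin{theorem}\label{thm:lower}
Suppose that on every admissible instance, a randomized algorithm meets each request of $\Req$ with stretch $1/4$ with probability at least $1/2$. Then on some admissible instance it spends at least $W(\Req)/4$ in expectation.
\end{theorem}

\paragraph{Proof idea.}
Inside each ball of a packing, the curves start below a common plateau and reach it at half the requested fidelity. In any one ball they might keep rising, so the algorithm has to check every ball.

\medskip
It follows that \Tree{} can match the worst-case guarantees of any other method. Define the \emph{loss profile} $\Lambda(x,t)$ of a randomized algorithm as the least $\lambda\ge0$ such that $\mathbb P[M\ge(1-\lambda)A(x,t)]\ge1/2$ on every admissible instance. The least value exists by continuity of probability.

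\begin{corollary}\label{cor:universal}
Let $\Lambda$ be the loss profile of any randomized algorithm with budget $B$. With a suitable request set, \Tree{} spends at most $96B$ and guarantees $M\ge(1-84\Lambda(x,t))A(x,t)$ for all $x$ and $t$ simultaneously.
\end{corollary}
\begin{proof}
Take the requests $(x,t,4\Lambda(x,t)/\eps)$ with $\Lambda(x,t)<1/4$. Theorem~\ref{thm:lower} gives $W\le4B$, and Theorem~\ref{thm:upper} applies. For the remaining pairs the claim is trivial.
\end{proof}

\subsection{Competing with the Best Fidelity}

A \emph{grid} is a product of finite arithmetic progressions in $\mathbb R^p$, with the Euclidean, $\ell_1$ or $\ell_\infty$ distance.

\begin{corollary}\label{cor:fidelity}
Let $\mu$ be any probability measure on $\X$. With a suitable request set and budget $24B$, \Tree{} guarantees
\[
M\ge(1-21\eps r)\,A(x,t)\qquad\text{whenever}\qquad\mu(\Ball(x,r))\ge t/B.
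\]
If $\X$ is a grid, $\mu$ is uniform and $B\ge T$, then \eqref{eq:every} holds.
\end{corollary}

\paragraph{Proof idea.}
Disjoint balls have total mass at most one, so these requests have $W\le B$. The balls in question are those that random search from $\mu$ hits with constant probability when it spends all of $B$ at fidelity $t$.

\medskip
For $B\ge T$ and a non-decreasing concave curve $g:[T]\to(0,1]$, put
\[
\delta_g(B)=\min\Big\{1,\ \min_{t\in[T]}\max\big\{1-g(t)/g(T),\ \eps r^\star_{\lfloor B/t\rfloor}\big\}\Big\}.
\]
When $G=g$, inequality~\eqref{eq:every} gives $M\ge(1-43\delta_g(B))\OPT$. Knowing $g$ cannot improve this by more than constants.

\begin{theorem}\label{thm:curve}
Let $\X$ be any finite metric space, and let $0<\delta<\delta_g(B)$. For every randomized algorithm with budget $B/2$, there is an admissible instance with $G=g$ on which $M\le(1-\delta/3)\OPT$ with probability more than $1/2$.
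\end{theorem}

\paragraph{Proof idea.}
All curves follow $g$ and are cut off slightly below $g(T)$, except near one hidden point of a packing.

\subsection{The Value of Adaptivity and Diminishing Returns}

Let $P_b$ be the largest number of requests with $t_q\ge b$ and pairwise disjoint balls. Put $\Sigma(\Req)=\sum_{b=1}^TP_b$. This quantity may use a different packing at each fidelity, whereas $W$ uses a single one. Since $bP_b\le W$, we have $W\le\Sigma\le(1+\ln T)W$.

\begin{theorem}\label{thm:static}
Under Assumptions~\ref{a:mono}--\ref{a:smooth}, a fixed allocation of cost at most $4\Sigma(\Req)$ meets every request with stretch $2$. Conversely, meeting each request with stretch $1/4$ and probability $1/2$ requires expected budget at least
\begin{enumerate}
\item[(a)] $\Sigma(\Req)/2$, if it is demanded on all instances satisfying Assumptions~\ref{a:mono}--\ref{a:smooth};
\item[(b)] $\Sigma(\Req)/4$, if it is demanded only on admissible instances but the allocation is non-adaptive.
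\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:needed}
Let $\X=\{1/B,2/B,\dots,1\}\subset\mathbb R$ and $T=B$, and fix an integer $K\ge21$. Consider the goal that, for each $t$, $M\ge(1-K\eps t/B)G(t)$ with probability at least $1/2$. \Tree{} achieves it with budget $24B$. Budget $\Omega_K(B\log B)$ is necessary in each of the following cases:
\begin{enumerate}
\item[(a)] $\eps=1$ and Assumption~\ref{a:conc} is dropped;
\item[(b)] $\eps=1$ and the allocation is non-adaptive;
\item[(c)] the algorithm must work for every $\eps\in(0,1]$ without being told $\eps$.
\end{enumerate}
\end{corollary}

\paragraph{Proof idea.}
In each case an improvement can be hidden at any of logarithmically many scales, and checking one scale does not rule out the others.

\subsection{Analysis of \Rand{}}

\begin{theorem}\label{thm:rand}
Let $\X$ be finite, or a convex body in a normed space $\mathbb R^p$, and let $A>0$ be admissible. \Rand{} spends $O(B\log(2/\eta))$. For every $(x,t,r)$ with $\eps r<1$ and $\mu(\Ball(x,r))\ge t/B$, it attains
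\[
M\ge(1-\eps r)^{1+\eta}A(x,t)
\]
with probability at least $1/2$. If $\mu$ is uniform on a convex body, budget $O(B\log2p)$ suffices for $M\ge(1-\eps r)A(x,t)$. The implied constants are absolute.
\end{theorem}

\paragraph{Proof idea.}
Fix a target value. A job that ends far below the target prevents its neighbors from starting, so a packing argument bounds the cost of all such jobs. Any other job is advanced only while it closes its gap to the target quickly. For a fixed configuration, the cost of these jobs telescopes over all levels.

\subsection{Analysis of \Zoom{}}

Write $f(x)=A(x,T)$. Let $\tau_i$ be the least $b\ge1$ with $A(x,b)\ge(1-2^{-i})f(x)$ for all $x$. Let $N_i$ be the largest number of points of $\{x:f(x)\ge(1-14\cdot2^{-i})\OPT\}$ with pairwise distances above $2^{-i}/\eps$, and put $\bar N_i=\max_{j\le i}N_j$. The algorithm knows none of these quantities.

\begin{theorem}\label{thm:zoom}
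If $\sum_{i=1}^L\bar N_i\tau_i\le B$, then \Zoom{}, with budget $10B$, attains $M\ge(1-3\cdot2^{-L})\OPT$. In particular, if $N_i=O(2^{d_zi})$ and $\tau_i=O(2^{\beta i})$ with $d_z+\beta>0$, then its relative loss is $O(B^{-1/(d_z+\beta)})$.
\end{theorem}

\paragraph{Proof idea.}
Every stage is offered the whole budget. At coarse stages, the slope test fires long before the deadline, so the amounts actually spent are summable.

\section{Conclusion}

Up to absolute constants, one packing quantity determines which approximation guarantees are achievable in UVP. Smoothness and diminishing returns together make it as cheap to compete with every fidelity as with one, which gives a provable reason to combine geometry with pruning. The results assume exact observations and a known $\eps$. The constants are not optimized, and the algorithms have not been tested experimentally. We do not know whether the factor $\log2p$ in Theorem~\ref{thm:rand} is necessary.

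\appendix
\section{Proofs}\label{app:proofs}

We take $\eps=1$ throughout, except in part (c) of Corollary~\ref{cor:needed}.

\subsection{Theorem~\ref{thm:upper}}

Write $W=W(\Req)$. An \emph{antichain} is a set of nodes none of which is an ancestor of another. Its weight is the sum of $\bar t_u$ over its nodes.

\begin{lemma}\label{lem:forest}
Before any deletion, the forest has the following properties.
\begin{enumerate}
\item[(a)] If $v$ is a child of $u$, then $\bar t_v\le\bar t_u/2$ and $\bar r_v\le\bar r_u/4$.
\item[(b)] $\K_u\subseteq\Ball(x_u,2\bar r_u)$ for every node $u$.
\item[(c)] Every antichain has weight at most $2W$.
\item[(d)] For every request $q$ with $r_q<1/21$, some node $u$ has $\bar t_u\ge t_q$, $\bar r_u\le\bar r_q$ and $d(x_q,x_u)\le r_q+2\bar r_u$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The insertion rule gives $\bar t_v<\bar t_u$. Since $v$ was processed first, $\bar r_v\le\bar r_u$. Equality would force $\bar t_v\ge\bar t_u$ by the tie rule. So both inequalities are strict, and the rounding gives the stated ratios.

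(b) By induction, the territory of a child $v$ has diameter at most $4\bar r_v\le\bar r_u$. It meets $\Ball_u$, whose radius is at most $\bar r_u$.

(c) A new root adopts every root whose territory meets its ball. Hence the roots have pairwise disjoint territories at all times. Siblings were once roots at the same time, so their territories are disjoint too. Two nodes of an antichain lie in the subtrees of distinct siblings or of distinct final roots, so their balls are disjoint. Now use $\bar t_u\le2t_u$.

(d) If $q$ was inserted, take $u=q$. Otherwise take a root $u\in F$ with $\bar t_u\ge\bar t_q$ and apply (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call one iteration of the while loop a \emph{round}. In every round $h\ge2$ and $Z\ne\emptyset$. A node of height at least $h$ has $\bar t\ge2^h$ by Lemma~\ref{lem:forest}(a), so $s_w$ and $\ell$ are positive integers. A node can be deleted only during the visit of a proper ancestor. Hence every node is either deleted or visited, and the visited nodes form the final forest.

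\emph{Value.} We claim that at the end every node $u$ of the original forest satisfies
\begin{equation}\label{eq:served}
M\ge(1-3\bar r_u)A(x_u,\bar t_u).
\end{equation}
This is clear if the visit of $u$ reaches line~\ref{line:full}.

Suppose the visit returns at line~\ref{line:stop}. The $\ell$ increments of $A(z,\cdot)$ between $s$ and $s+\ell$ have average at most $2^{-h}\bar r_uV/\ell=\bar r_uV/\bar t_u$. By Assumption~\ref{a:conc}, no later increment exceeds this average. Therefore
\[
A(z,\bar t_u)\le A(z,s+\ell)+\bar r_uV\le(1+\bar r_u)M.
\]
Since $z\in\K_u$, smoothness gives $A(z,\bar t_u)\ge(1-2\bar r_u)A(x_u,\bar t_u)$. These two bounds imply~\eqref{eq:served}.

Suppose a node $v$ is deleted at line~\ref{line:delete} during the visit of $u$, and put $y=2^{-h}\bar r_u\le1$. Let $w$ be the ancestor of $v$ that lies $h$ generations below $u$. Then $v$ is at least $h$ generations below $w$, so $w\in Z$ and $\bar t_v\le s_w$. Since $h\ge2$,
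\[
d(x_v,x_w)\le2\bar r_w\le2\cdot4^{-h}\bar r_u\le y/2.
\]
The test at line~\ref{line:stop} failed, so
\[
M\ge(1+y)V\ge(1+y)A(x_w,s_w)\ge(1+y)(1-y/2)A(x_v,s_w)\ge A(x_v,\bar t_v).
\]
This proves~\eqref{eq:served} for deleted nodes as well.

Now take a request $q$ with $r_q<1/21$, and let $u$ be the node given by Lemma~\ref{lem:forest}(d). Smoothness, monotonicity and $\bar r_u\le4r_q$ give
\[
M\ge(1-3\bar r_u)(1-r_q-2\bar r_u)A(x_q,t_q)\ge(1-21r_q)A(x_q,t_q).
\]

\emph{Cost.} Let $W_u\ge\bar t_u$ be the largest weight of an antichain in the original subtree of $u$. Since $Z$ is such an antichain, a round with parameter $h$ costs at most
\[
2^{-h}\sum_{w\in Z}\bar t_w+2^{-h}\bar t_u\le2^{1-h}W_u.
\]
After a deletion the height of $u$ is $2h-1$, so $h$ strictly decreases from one round to the next.

Let $H_u$ be the height of a visited node $u$ in the final forest. Heights never increase. So every round of its visit has $h\ge\max\{2,\lfloor H_u/2\rfloor\}$, and line~\ref{line:full} is reached only if $H_u\le3$. The visit therefore costs at most
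\[
2W_u\quad\text{if }H_u\le3,\qquad\qquad 2^{2-\lfloor H_u/2\rfloor}W_u\quad\text{if }H_u\ge4.
\]
Deletions remove whole subtrees. Hence, for each $H$, the visited nodes with $H_u=H$ form an antichain of the original forest. Replacing each of them by a heaviest antichain of its subtree gives another antichain. Thus $\sum_{u:H_u=H}W_u\le2W$ by Lemma~\ref{lem:forest}(c). The total cost is at most
\[
2W\Big(4\cdot2+\sum_{H\ge4}2^{2-\lfloor H/2\rfloor}\Big)=2W(8+4)=24W.
\]
There are at most $|\Req|$ visits with at most $|\Req|$ rounds each, and $W$ is never computed. The running time is therefore polynomial.
\end{proof}

\subsection{Theorem~\ref{thm:lower}}\label{app:lower}

All our lower bounds use the following standard fact.

\begin{lemma}\label{lem:couple}
Suppose two instances agree outside a set $Q$ of pairs $(x,b)$. The event that a given algorithm reveals a pair of $Q$ has the same probability on both. Outside this event, the algorithm sees only values common to the two instances.
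\end{lemma}
\begin{proof}
For fixed random bits, the two runs coincide until the first query in $Q$.
\end{proof}

For a request $q$, choose $r'_q\in(r_q,1]$ with $\{x:d(x,x_q)<r'_q\}=\Ball_q$. This is possible because $\X$ is finite. Put $\psi_q(x)=\max\{0,r'_q-d(x,x_q)\}$. This function is $1$-Lipschitz, takes values in $[0,1]$, and vanishes outside $\Ball_q$. Since $r_q<r'_q\le1$,
\begin{equation}\label{eq:bump}
\Big(1-\frac{r_q}4\Big)\Big(\frac12+\frac{r'_q}6\Big)>\frac12\Big(1+\frac{r'_q(1-r'_q)}{12}\Big)\ge\frac12.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal P$ attain $W(\Req)$, and define
\[
A_0(x,b)=\frac12+\frac16\sum_{q\in\mathcal P}\psi_q(x)\min\Big\{0,\frac{2b}{t_q}-1\Big\}.
\]
For $q\in\mathcal P$, obtain $A_q$ from $A_0$ by replacing the minimum in the term of $q$ with $\min\{1,2b/t_q-1\}$.

These instances take values in $[1/3,2/3]$, and their curves are non-decreasing and concave. For any two points $x,y$, at most two of the functions $\psi_q$ are non-zero at $x$ or $y$. Hence each instance satisfies $|A(x,b)-A(y,b)|\le d(x,y)/3\le d(x,y)A(y,b)$, and so is admissible.

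The instances $A_q$ and $A_0$ differ only at pairs with $x\in\Ball_q$ and $b>t_q/2$. We have $A_0\le1/2$ and $A_q(x_q,t_q)=1/2+r'_q/6$. By~\eqref{eq:bump}, a run on $A_q$ meets $q$ with stretch $1/4$ only if it reveals such a pair. By Lemma~\ref{lem:couple}, on $A_0$ the algorithm spends more than $t_q/2$ inside $\Ball_q$ with probability at least $1/2$. The balls are disjoint, so its expected cost on $A_0$ is at least $\sum_{q\in\mathcal P}t_q/4$.
\end{proof}

\subsection{Corollary~\ref{cor:fidelity}}

\begin{proof}
For each $x$ and each $t\le\min\{T,B\}$, let $r$ be the least radius with $\mu(\Ball(x,r))\ge t/B$, and include the request $(x,t,r)$ if $r<1$. Requests with disjoint balls satisfy $\sum t_q/B\le\sum\mu(\Ball_q)\le1$. Thus $W\le B$, and Theorem~\ref{thm:upper} gives the first claim.

Now let $\X$ be a grid, and let $x,y\in\X$. Consider one coordinate, with spacing $\sigma$. List its values by increasing distance from the coordinate of $y$, starting at index $0$. The $j$th value is at distance at least $j\sigma/2$. In the corresponding list for $x$, the $j$th value is at distance at most $j\sigma$. Matching the two lists in every coordinate gives a bijection $\pi$ of $\X$ with $d(\pi(z),x)\le2d(z,y)$ for all $z$. Hence $\mu(\Ball(x,2r))\ge\mu(\Ball(y,r))$ for every $r$.

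Let $k=\lfloor B/t\rfloor$. Some ball of radius $r_k^\star$ has mass at least $1/k\ge t/B$. Therefore every ball of radius $2r_k^\star$ has at least this mass, and \eqref{eq:every} follows from the first claim.
\end{proof}

\subsection{Theorem~\ref{thm:curve}}

\begin{proof}
Let $t$ be the least fidelity with $g(t)\ge(1-\delta)g(T)$, and let $k=\lfloor B/t\rfloor$. Since $\delta<\delta_g(B)$, we have $r_k^\star>\delta$. A maximal set with pairwise distances above $\delta$ covers $\X$ at radius $\delta$, so it contains $k+1$ points $x_1,\dots,x_{k+1}$. Put
\[
A_i(x,b)=\min\big\{g(b),\ g(T)\,e^{-\min\{\delta/2,\,d(x,x_i)\}}\big\},\qquad
A_0(x,b)=\min\big\{g(b),\ g(T)\,e^{-\delta/2}\big\}.
\]
The curves are non-decreasing and concave. Also $A_i(x,b)\ge e^{-d(x,y)}A_i(y,b)$, which implies smoothness. For $i\ge1$ the optimal curve of $A_i$ is $g$.

For $b<t$ we have $g(b)<(1-\delta)g(T)\le e^{-\delta/2}g(T)$. So $A_i$ and $A_0$ differ only at pairs with $d(x,x_i)<\delta/2$ and $b\ge t$. Let $p_i$ be the probability of revealing such a pair within $B/2$ queries on $A_0$. These balls are disjoint, so $t\sum_ip_i\le B/2<(k+1)t/2$. Hence some $p_i<1/2$. By Lemma~\ref{lem:couple}, with probability more than $1/2$ the run on $A_i$ has $M\le e^{-\delta/2}g(T)\le(1-\delta/3)g(T)$.
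\end{proof}

\subsection{Theorem~\ref{thm:static}}

\begin{proof}
For each $j\ge0$ with $2^j\le T$, scan the requests with $2^j\le t_q<2^{j+1}$ by increasing radius. Keep a request if its ball is disjoint from those already kept for this $j$, and train each kept center to $2^{j+1}$. Every scanned request $q$ has a kept center within distance $2r_q$, so it is met with stretch $2$. Since $P_b$ is non-increasing, the cost is at most
\[
\sum_j2^{j+1}P_{2^j}\le4\sum_j\ \sum_{2^{j-1}<b\le2^j}P_b\le4\Sigma(\Req).
\]

For the lower bounds, let $b_x$ be the fidelity to which $x$ is trained.

(a) Compare $A_0\equiv1/2$ with $A_q(x,b)=1/2+\psi_q(x)\mathbf 1[b\ge t_q]/6$, which is monotone and smooth. By~\eqref{eq:bump} and Lemma~\ref{lem:couple}, on $A_0$ some $x\in\Ball_q$ has $b_x\ge t_q$ with probability at least $1/2$. Hence $\mathbb E|\{x:b_x\ge b\}|\ge P_b/2$ for every $b$. Summing over $b$ gives $\mathbb E\sum_xb_x\ge\Sigma/2$.

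(b) For each request $q$, use the admissible instance $A_q$ of Appendix~\ref{app:lower} with $\mathcal P=\{q\}$. It shows that some $x\in\Ball_q$ has $2b_x\ge t_q$ with probability at least $1/2$. The distribution of the allocation does not depend on the instance. Hence $\mathbb E|\{x:2b_x\ge b\}|\ge P_b/2$ for every $b$, and summing gives $2\,\mathbb E\sum_xb_x\ge\Sigma/2$.
\end{proof}

\subsection{Corollary~\ref{cor:needed}}

\begin{proof}
Every ball of radius $t/B$ contains at least $t$ points, so Corollary~\ref{cor:fidelity} gives the upper bound.

(a), (b) The goal implies that the requests $(x,t,4Kt/B)$ with $4Kt<B$ are met with stretch $1/4$. If $4Kb<B$, centers spaced $9Kb$ grid steps apart show that $P_b\ge B/(9Kb)$. Thus $\Sigma=\Omega_K(B\log B)$, and Theorem~\ref{thm:static} applies.

(c) Let $A_0(x,b)=g(b)=\frac12-\frac1{4b}$. Fix $x_0\in\X$ and an integer $s$ with $\sqrt B\le s\le B/3$. Let $\tilde g$ equal $g$ up to $s$, follow the tangent to $g$ at $s$ until $3s$, and stay constant afterwards. Then $\tilde g$ is non-decreasing and concave, $\tilde g(3s)=\frac12+\frac1{4s}$, and $0\le\tilde g-g\le\frac1{2s}$. Put
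\[
\psi(x)=\max\Big\{0,\ 1-\frac{B|x-x_0|}{24Ks}\Big\},\qquad A_1(x,b)=(1-\psi(x))\,g(b)+\psi(x)\,\tilde g(b).
\]
The function $A_1$ lies in $[1/4,3/4]$ and is $B/(48Ks^2)$-Lipschitz in $x$. It is therefore admissible with $\eps=B/(12Ks^2)\le1$. At $t=3s$ the goal demands
\[
M\ge\Big(1-\frac1{4s}\Big)\Big(\frac12+\frac1{4s}\Big)>\frac12.
\]
By Lemma~\ref{lem:couple}, with probability at least $1/2$ the run on $A_0$ trains some point with $\psi>0$ beyond $s$. This holds for all $B$ choices of $x_0$, and a given point has $\psi>0$ for at most $48Ks$ of them. So on $A_0$ we have $\mathbb E|\{x:b_x>s\}|\ge B/(96Ks)$. Summing over $s$ gives expected cost $\Omega_K(B\log B)$.
\end{proof}

\subsection{Theorem~\ref{thm:rand}}

\begin{proof}
Fix $(x_0,t_0,r)$ as in the statement. Put
\[
\lambda=-\ln(1-r),\qquad v=a(x_0,t_0)-(1+\eta)\lambda.
\]
We must show that $\ln M\ge v$ with probability at least $1/2$. Consider the run without its budget limit. Its \emph{prefix} is the longest initial sequence of advances before each of which $\ln M<v$ and the highest priority is at least $v$.

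\emph{Step 1: a good job.}
Let $t$ be the level with $t_0\le t<4t_0$. It exists because $t_0\le B$. There are $\lfloor8B/t\rfloor\ge4B/t\ge B/t_0$ draws at this level. With probability at least $1-1/e$, one of them, say that of job $J$, lies in $\Ball(x_0,r)$. The $D$-ball of radius $2\lambda$ around $c_J$ then contains $\Ball(x_0,r)$, so $\rho_J\le2\lambda$. Hence
\[
a(c_J,t)-\theta\rho_J\ge a(x_0,t_0)-\lambda-\eta\lambda=v.
\]
By concavity, $U_I(2t)\ge U_I(t)\ge a(c_I,t)$ for every started job $I$ of level $t$. Since $a$ is $1$-Lipschitz for $D$, the priority of $J$ is at least $v$ until $J$ is finished. Once it is finished, $\ln M\ge v$. So if such a job exists, the prefix ends with $\ln M\ge v$.

We will show that the expected length of the prefix is at most the quantity $E$ of~\eqref{eq:E}. By Markov's inequality, the success probability is then at least $1-1/e-1/8>1/2$.

Put $\Delta(x,b)=v-a(x,b)$ and $\Delta_J=\Delta(c_J,t_J)$. Call a pair $(x,t)$ with $\rho(x,t)<\infty$ \emph{far} if $\Delta(x,t)>20\rho(x,t)$, and \emph{near} otherwise. A job $J$ is far or near according to $(c_J,t_J)$.

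\emph{Step 2: far jobs of one level are separated.}
Let $\mathcal F$ be the set of far jobs started during the prefix. We claim that distinct $I,J\in\mathcal F$ of the same level $t$ satisfy
\begin{equation}\label{eq:sep}
D(c_I,c_J)\ge\tfrac14\max\{\Delta_I,\Delta_J\}.
\end{equation}
Assume that $D(c_I,c_J)<\infty$ and that $I$ started first. Let $\pi\ge v$ be the priority of $J$ when it starts. By the tie rule, $U_I$ is finite at that moment, and so $\pi$ is finite.

If $I$ is finished, then $U_I(t)=v-\Delta_I\le\pi-\Delta_I$. Otherwise the priority of $I$ is at most $\pi$, so $U_I(2t)\le\pi+\theta\rho_I\le\pi+\Delta_I/40$. Let $s$ be the counter of $I$. Since $U_I$ is affine and non-decreasing,
\[
U_I(t)\le\tfrac12\big(a(c_I,s)+U_I(2t)\big)\le\tfrac12\big(v-\Delta_I+\pi+\Delta_I/40\big)\le\pi-\Delta_I/3.
\]
In both cases $D(c_I,c_J)\ge\pi-U_I(t)\ge\Delta_I/3$. It follows that $\Delta_J\le\Delta_I+D(c_I,c_J)\le4D(c_I,c_J)$, which proves~\eqref{eq:sep}.

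\emph{Step 3: far jobs cost at most $6B$.}
For $J\in\mathcal F$, let $Q_J$ be the $D$-ball of radius $\rho_J<\Delta_J/20$ around $c_J$. Its mass is at least $t_J/(4B)$. If $Q_J$ meets $Q_I$ for some $I\in\mathcal F$ with $t_I>t_J$, choose one such $I$ as the \emph{parent} of $J$. By monotonicity, $\Delta_I\le\Delta(c_I,t_J)\le\Delta_J+D(c_I,c_J)$. Hence
\[
D(c_I,c_J)<\frac{\Delta_I+\Delta_J}{20}\le\frac{2\Delta_J+D(c_I,c_J)}{20},\qquad\text{so}\qquad D(c_I,c_J)<\tfrac2{19}\Delta_J.
\]
Since $4/19<1/4$, inequality~\eqref{eq:sep} allows $I$ at most one child per level. The levels of its children therefore sum to at most $t_I/3$.

Jobs without a parent have pairwise disjoint balls: across levels by definition, and within a level by~\eqref{eq:sep}. Their levels thus sum to at most $4B$. So $S=\sum_{J\in\mathcal F}t_J$ satisfies $S\le4B+S/3$, which gives $S\le6B$.

\emph{Step 4: near jobs.}
Fix a point $x$ that has a near level. Let $t_*$ be the smallest one, and put $\rho_*=\rho(x,t_*)$. Let $\mathcal I$ be the set of integers $s>t_*$ with $\Delta(x,s)>0$. For $s\in\mathcal I$ put
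\[
y_s=\frac{\Delta(x,s-1)-\Delta(x,s)}{\Delta(x,s)+\theta\rho_*}.
\]
If $\mathcal I$ is non-empty, it is an interval starting at $t_*+1$, and $0<\Delta(x,t_*)\le20\rho_*$. Telescoping gives
\begin{equation}\label{eq:tele}
\sum_{s\in\mathcal I}\ln(1+y_s)\le\ln(1+20/\theta).
\end{equation}

Consider a near job at $x$ of level $t$. Then $t\ge t_*$ and $\rho(x,t)\ge\rho_*$. Suppose it is advanced from counter $s>t_*$ during the prefix. Since $\ln M<v$, we have $s\in\mathcal I$. Since its priority is at least $v$, we have $2ty_s\ge1$. The number of its advances in the prefix is therefore at most
\[
m(x,t)=2t_*+\big|\{s\in\mathcal I:2ty_s\ge1\}\big|.
\]
This bound does not depend on the other jobs. Put $m(x,t)=0$ for pairs that are not near.

For a fixed $s$, the sum of $1/t$ over levels with $2ty_s\ge1$ is at most $\frac43\min\{1,2y_s\}\le4\ln(1+y_s)$. With~\eqref{eq:tele}, every $x$ satisfies
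\[
\sum_t\frac{m(x,t)}t\le\frac83+4\ln(1+40/\eta).
\]
There are at most $8B/t$ jobs of level $t$, each drawn from $\mu$. The expected number of advances of near jobs in the prefix is thus at most
\[
8B\ \mathbb E_{x\sim\mu}\sum_t\frac{m(x,t)}t\le B\big(24+32\ln(1+40/\eta)\big).
\]
Adding the $6B$ of Step 3 gives $E$, as required.

\emph{Convex bodies.}
On a convex body $D=d$, and the argument above applies unchanged. Let $\mu$ be uniform and $\eta=1/p$. Contraction towards $x$ by the factor $1/(1+\eta)$ maps $\Ball(x,r)$ into $\Ball(x,r/(1+\eta))$. The latter ball therefore has mass at least $(1+\eta)^{-p}\,t/B\ge t/(3B)$. Running \Rand{} with parameter $3B$ gives the factor $(1-r/(1+\eta))^{1+\eta}$, which is at least $1-r$ by Bernoulli's inequality.
\end{proof}

\subsection{Theorem~\ref{thm:zoom}}

\begin{proof}
The hypothesis gives $L\le B$. We analyze stages $1,\dots,L$ without the budget limit, and then show that they cost at most $10B$. Let $x^\star$ maximize $f$.

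\emph{Value.} We show by induction that $x^\star\in\X_i$ and that $f\ge(1-14\delta_i)\OPT$ on $\X_i$. Both statements are trivial for $i=1$.

Suppose they hold up to some $i\le L$. Then $n_i\le\bar N_i\le\bar N_L$, so $t_i\ge\tau_L\ge\tau_i$. For $c\in\C_i$, the stopping rule and Assumption~\ref{a:conc} give $A(c,t_i)\le(1+\delta_i)V_c$. Hence
\[
(1-2\delta_i)f(c)\le V_c\le f(c).
\]
Some center lies within $\delta_i$ of $x^\star$. It has $V_c\ge(1-3\delta_i)\OPT$, so it is kept and $x^\star\in\X_{i+1}$. If $7\delta_i<1$, every $x\in\X_{i+1}$ satisfies
\[
f(x)\ge(1-\delta_i)(1-3\delta_i)^2\,\OPT\ge(1-7\delta_i)\OPT=(1-14\delta_{i+1})\OPT.
\]
If $7\delta_i\ge1$, this conclusion is trivial. This completes the induction, and stage $L$ gives $M\ge(1-3\delta_L)\OPT$.

\emph{Cost.} Fix $i\le j\le L$ and $c\in\C_i$. At every fidelity $b>\tau_j$ at which stage $i$ does not stop $c$, the increment exceeds $\delta_iA(c,b)/t_i\ge\delta_if(c)/(2t_i)$. All increments after $\tau_j$ sum to at most $\delta_jf(c)$. So there are at most $2^{1+i-j}t_i$ such fidelities, and stage $i$ costs at most
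\[
n_i\big(\tau_j+1+2^{1+i-j}t_i\big)\le2\bar N_j\tau_j+2^{1+i-j}B.
\]
Take $j=\lceil(i+L)/2\rceil$. Each value of $j$ arises at most twice, so the total cost is at most
\[
4\sum_{j=1}^L\bar N_j\tau_j+2B\sum_{k\ge0}2^{-\lceil k/2\rceil}\le4B+6B=10B.
\]
Under the polynomial bounds on $N_i$ and $\tau_i$, the sum in the hypothesis is $O(2^{(d_z+\beta)L})$. Taking the largest $L$ for which it is at most $B$ gives the stated rate.
\end{proof}

\end{document}
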